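\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=22mm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\A}{\mathcal A}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{\textbf{On the limiting variance of non-degenerate U-statistics based on associated random variables}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Can positive dependence make a non-degenerate U-statistic degenerate? Fix a regular marginal distribution and a smooth kernel. We show that the limiting variance can vanish for a stationary associated sequence exactly when the first projection of the kernel is not monotone. The sequence can be chosen with covariances decaying faster than any power, and with the statistic having mean squared error $O(n^{-2})$. This can be done simultaneously for the sample variance, skewness and kurtosis, which can also be given any limiting covariance matrix. In contrast, the limiting variance is always positive for a multivariate totally positive sequence with summable covariances.
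\end{abstract}

\noindent\textbf{Keywords}: \emph{Associated random variables; U-statistics; Limiting variance; Total positivity; Skewness; Kurtosis.}

\section{Introduction}

This paper asks whether a U-statistic which is non-degenerate for independent observations stays so for positively dependent ones. We answer the question for kernels of any finite degree and apply the answer to estimators of central moments. It depends on which of the following two notions of positive dependence is meant.

\begin{definition}
(Esary et al., 1967; Karlin and Rinott, 1980) A random vector $X$ is \emph{associated} if $\Cov(g(X),h(X))\ge0$ for all bounded coordinate-wise nondecreasing $g$ and $h$. It is \emph{multivariate totally positive} (MTP$_2$) if it has a density $p$ satisfying the FKG lattice condition
\[
p(x)p(y)\le p(x\vee y)\,p(x\wedge y)\quad\text{for all }x,y.
\]
A sequence has either property if all its finite subfamilies do.
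\end{definition}

Central limit theorems for U-statistics of a stationary associated sequence $\{X_n\}$ were obtained by Dewan and Prakasa Rao (2001, 2002), Beutner and Z\"ahle (2012) and Garg and Dewan (2015, 2018). For a kernel of degree $k$ with first projection $\rho_1$, the limiting variance is $k^2\sigma_U^2$, where
\[
\sigma_U^2=\sigma_1^2+2\sum_{j\ge1}\Cov(\rho_1(X_0),\rho_1(X_j)),\qquad \sigma_1^2=\Var\rho_1(X_0).
\]
The kernel is non-degenerate if $\sigma_1^2>0$. When $\rho_1$ is monotone, association gives $\sigma_U^2\ge\sigma_1^2$. Garg and Dewan (2018) admit non-monotone kernels, as the central moments require. Their main theorem assumes both $\sigma_1^2>0$ and $\sigma_U^2>0$. We decide when the second assumption follows from the first.

It is classical that, for rapidly decaying covariances, $\sigma_U^2=0$ means that the centred variables $\rho_1(X_j)$ are the increments of a stationary sequence (Leonov, 1961). Janson (2015) studied this for $m$-dependent sequences. The closest known example is the sequence $2^nx \bmod 1$ with the function $\cos2\pi x-\cos4\pi x$ (cf.\ Kac, 1946). That sequence is associated, but the function is built to fit it. In statistics the kernel is given, and we know of no earlier result that settles the question even for the sample variance.

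We show that, for a prescribed kernel and marginal distribution, the set of possible values of $\sigma_U^2$ is $[\sigma_1^2,\infty)$ if $\rho_1$ is monotone and $[0,\infty)$ otherwise. Theorem \ref{main} gives the multivariate form of this result, with an error term of order $1/n$. Theorem \ref{mtp} shows that the value $0$ is excluded under MTP$_2$. Lower bounds of this kind are known for Gibbs models under hypotheses on the interaction (see Dereudre and Flimmel, 2024). Here summability of the covariances takes the place of such hypotheses.

Several ideas are borrowed. Tilting the law of the next observation by Haar functions, so as to reduce a discrepancy, appears in Dwivedi et al.\ (2019). Their feedback is negative, and our task is to get the same effect from a recursion that is nondecreasing in every variable. We make the recursion stationary by the backward scheme of Loynes (1962), and count indices as in Yoshihara (1976). Conditioning two independent copies on their coordinate-wise maximum and minimum is a device used by Sheffield (2005) and van den Berg and Gandolfi (2013).

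Section \ref{s2} collects the assumptions and the known results that we use. Section \ref{s3} contains the two main theorems. Section \ref{s4} treats the central moments, skewness and kurtosis.

\section{Preliminaries}\label{s2}

Stationary sequences are indexed by $\Z$. We write $|\cdot|$ for the $\ell^1$ norm of a vector and $\|\cdot\|_q$ for the $L^q$ norm. The letter $C$ denotes constants that do not depend on the sample size or on time indices.

\begin{definition}
(Lee, 1990) For a symmetric kernel $\rho:\R^k\to\R^d$ and a distribution function $F$, let
\[
U_n=\binom nk^{-1}\sum_{1\le i_1<\dots<i_k\le n}\rho(X_{i_1},\dots,X_{i_k}),\qquad
\rho_1(x)=\int\rho(x,x_2,\dots,x_k)\prod_{i=2}^k dF(x_i),
\]
and $\theta=\int\rho_1\,dF$. Hoeffding's decomposition reads
\begin{equation}\label{hoef}
U_n=\theta+\frac kn\sum_{j=1}^nh^{(1)}(X_j)+\sum_{c=2}^k\binom kcH_n^{(c)}.
\end{equation}
Here $h^{(1)}=\rho_1-\theta$, and $H_n^{(c)}$ is a U-statistic of degree $c$. Its kernel $h^{(c)}$ is a linear combination of partial integrals of $\rho$, and has $F$-integral zero in each variable.
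\end{definition}

Unless stated otherwise, we assume the following.
\begin{itemize}
\item[(A1)] $F$ has moments of all orders. It is carried by an open interval $J$, possibly unbounded, on which it has a bounded, continuous and positive density.
\item[(A2)] For some $\nu\ge0$,
\begin{equation}\label{lip}
|\rho(x)-\rho(y)|\le C|x-y|(1+|x|+|y|)^\nu .
\end{equation}
Moreover, $\rho_1$ is continuously differentiable on $J$, and its covariance matrix under $F$ is nonsingular.
\end{itemize}
The functions $\rho_1$ and $h^{(c)}$ inherit \eqref{lip}. The quantile function $Q=F^{-1}$ is continuously differentiable on $(0,1)$, with $Q'>0$.

\begin{lemma}\label{epw}
(Esary et al., 1967) Nondecreasing functions of independent real random variables are associated. Association is preserved under convergence in distribution.
\end{lemma}

\begin{lemma}\label{newman}
(Newman, 1984) Write $g\ll\tilde g$ if $\tilde g+g$ and $\tilde g-g$ are nondecreasing. If $X$ is associated, $g\ll\tilde g$, $h\ll\tilde h$, and $\tilde g(X),\tilde h(X)\in L^2$, then
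$|\Cov(g(X),h(X))|\le\Cov(\tilde g(X),\tilde h(X))$.
\end{lemma}

\begin{lemma}\label{kr}
(Fortuin et al., 1971; Karlin and Rinott, 1980) Let $X$ be MTP$_2$, on $\R^n$ with Lebesgue measure or on $\{-1,1\}^n$ with counting measure. Then $X$ is associated. Its marginal laws, and its conditional laws given some of the coordinates, are MTP$_2$. If $g(X_A)$ is an integrable nondecreasing function of the coordinates in a set $A$, then $E[g(X_A)\mid X_{A^c}]$ has a version that is nondecreasing in $X_{A^c}$.
\end{lemma}

\begin{lemma}\label{cg}
(Cap\'era\`a and Genest, 1993) Let $(X,Y)$ be MTP$_2$ on $\R^2$ with both marginals equal to $F$, and let $(X',Y')$ be an independent copy. Then Kendall's coefficient is at most Spearman's, that is,
\[
E[\operatorname{sgn}(X-X')\operatorname{sgn}(Y-Y')]\le12\Cov(F(X),F(Y)).
\]
\end{lemma}

\begin{definition}
$\A(F)$ is the class of stationary associated sequences with marginal $F$ such that $\Cov(X_0,X_j)=O(j^{-p})$ as $j\to\infty$, for every $p>0$.
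\end{definition}

These sequences meet all the conditions on $\Cov(X_0,X_j)$ in Beutner and Z\"ahle (2012) and Garg and Dewan (2015, 2018). For $a\in\R^d$ we have $a^T\rho_1\ll\tilde\rho_1$, where $\tilde\rho_1(x)=C\int_0^x(1+|t|)^\nu dt$. Put $K_j(x,y)=P(X_0\le x,X_j\le y)-F(x)F(y)\ge0$. Hoeffding's covariance identity and the Cauchy--Schwarz inequality give
\[
\Cov(\tilde\rho_1(X_0),\tilde\rho_1(X_j))=\iint\tilde\rho_1'(x)\tilde\rho_1'(y)K_j(x,y)\,dx\,dy\le\big(\Cov(X_0,X_j)\Var\chi(X_0)\big)^{1/2},
\]
where $\chi'=(\tilde\rho_1')^2$. By Lemma \ref{newman}, the series
\begin{equation}\label{sig}
\Sigma_U=\sum_{j\in\Z}\Cov(\rho_1(X_0),\rho_1(X_j))=\lim_{n\to\infty}\frac1n\Var\Big(\sum_{j=1}^n\rho_1(X_j)\Big)
\end{equation}
converges absolutely for every sequence in $\A(F)$. For $d=1$ it equals $\sigma_U^2$.

\section{Limiting variance of U-statistics}\label{s3}

\subsection{Associated sequences}

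The main result of this subsection is Theorem \ref{main}. We prepare it with four lemmas, in which the following condition is assumed.
\begin{itemize}
\item[(N)] There is no $a\in\R^d\setminus\{0\}$ for which $a^T\rho_1$ is nondecreasing on $J$.
\end{itemize}
Put $f=h^{(1)}\circ Q$, so that $\int_0^1f=0$. The plan is to record the running sum of $h^{(1)}(X_j)$ in finitely many accounts. Each account controls a short interval, and pushes the observations in that interval upwards when its balance grows. Under (N), upward pushes can move the sum in every direction.

\begin{lemma}\label{dec}
There exist disjoint intervals $I_l=[t_l-r,t_l+r]\subset(0,1)$, $1\le l\le m$, a $d\times m$ matrix $V$, and locally Lipschitz functions $b,B:(0,1)\to\R^m$ with integral zero, such that:
\begin{itemize}
\item[(i)] $V[0,\infty)^m=\R^d$, and $V\lambda=0$ for some $\lambda\in[1,\infty)^m$;
\item[(ii)] $f=V(b-B)$;
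\item[(iii)] for each $l$ and almost everywhere, $b_l'=1_{I_l}$, $B_l'\ge0$, and $B_l'\le1/(2m)$ on $I=\bigcup_sI_s$;
\item[(iv)] $B\in L^q(0,1)$ for every $q<\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
By (N), the open sets $\{a:a^Tf'(t)<0\}$, $0<t<1$, cover the unit sphere. Take a finite subcover, given by distinct points $t_1,\dots,t_m$, and let $V$ have columns $v_l=f'(t_l)$. The closed convex cone $V[0,\infty)^m$ lies in no half-space, so it is $\R^d$. Writing $-\sum_l v_l$ as a nonnegative combination of the $v_l$ produces $\lambda$. This proves (i).

Next write each coordinate vector of $\R^d$, and its negative, as such a combination. Splitting the coordinates of $y$ into positive and negative parts gives a continuous map $\beta:\R^d\to[0,\infty)^m$ with $V\beta(y)=y$ and $|\beta(y)|\le C|y|$. Define $b$ and $B$, up to additive constants, by
\[
b_l'=1_{I_l},\qquad B'=\beta(Vb'-f').
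\]
On $I_l$ we have $Vb'-f'=f'(t_l)-f'$. Since $f'$ is continuous, (iii) holds for small $r$. Also
\[
|B(u)-B(\tfrac12)|\le C+C\Big|\int_{Q(1/2)}^{Q(u)}|\rho_1'(x)|\,dx\Big|\le C(1+|Q(u)|)^{\nu+1},
\]
which gives (iv). Choose the constants so that $b$ and $B$ have integral zero. The two sides of (ii) then have the same derivative and the same integral.
\end{proof}

Fix $0<\varepsilon\le1/2$ and a positive semidefinite $d\times d$ matrix $\Sigma$. By (i), there is an $m\times d$ matrix $G$ with nonnegative entries such that $VG=\Sigma^{1/2}$. For $w\in\R^m$, let
\[
\psi(x)=\frac{\varepsilon x}{1+|x|},\qquad \Lambda_l(u)=(r-|u-t_l|)^+,\qquad P_w(u)=u-\sum_{l=1}^m\psi(w_l)\Lambda_l(u).
\]
Then $P_w$ is a distribution function on $(0,1)$, with density between $1-\varepsilon$ and $1+\varepsilon$. It maps each $I_l$ onto itself and fixes every point outside $I$. Let $\Phi(w,\cdot)$ be its inverse. For $\eta=(\xi,\zeta)\in(0,1)\times\R^d$, define
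\begin{equation}\label{Psi}
\Psi(w,\eta)=w+B(\Phi(w,\xi))-b(\Phi(w,\xi))+(2\xi-1)\lambda+G\zeta .
\end{equation}
By Lemma \ref{dec},
\begin{equation}\label{cons}
V\Psi(w,\eta)=Vw-f(\Phi(w,\xi))+\Sigma^{1/2}\zeta .
\end{equation}
Let $\eta_j=(\xi_j,\zeta_j)$, $j\in\Z$, be i.i.d., with $\xi_j$ uniform on $(0,1)$ and $\zeta_j$ an independent standard normal vector. We apply $\psi$ to vectors coordinate-wise.

\begin{lemma}\label{mono}
The functions $\Phi$ and $\Psi$ are continuous, and nondecreasing in every coordinate of $w$, $\xi$ and $\zeta$. There is an $m\times m$ matrix $M$ with entries in $[0,1/(2m)]$ such that
\begin{equation}\label{drift}
E\Psi(w,\eta_0)=w-r^2\big(\psi(w)-M\psi(w)\big).
\end{equation}
Moreover, for all $w,w'\in\R^m$,
\begin{equation}\label{contr}
E|\Psi(w,\eta_0)-\Psi(w',\eta_0)|\le|w-w'|-\tfrac12r^2|\psi(w)-\psi(w')|.
\end{equation}
\end{lemma}

\begin{proof}
Continuity is clear. Since $P_w(u)$ increases in $u$ and is nonincreasing in $w$, the function $\Phi$ is nondecreasing. Hence so are $B(\Phi)$ and $G\zeta$, and it remains to consider
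\begin{equation}\label{rest}
w_l-b_l(\Phi(w,\xi))+2\lambda_l\xi .
\end{equation}
The function $b_l$ is $1$-Lipschitz, $\Phi$ is $2$-Lipschitz in $\xi$, and $\lambda_l\ge1$. So \eqref{rest} is nondecreasing in $\xi$.

If $\xi\notin I_l$, then $\xi$ and $\Phi(w,\xi)$ lie on the same side of $I_l$, and $b_l(\Phi(w,\xi))$ does not depend on $w$. If $\xi\in I_l$, then $u=\Phi(w,\xi)$ and $u'=\Phi(w',\xi)$ lie in $I_l$, and
\begin{equation}\label{lipw}
(1-\varepsilon)|u-u'|\le|P_w(u)-P_w(u')|=|P_{w'}(u')-P_w(u')|\le r\varepsilon|w_l-w_l'|.
\end{equation}
Thus $|u-u'|\le|w_l-w_l'|$. In both cases \eqref{rest} is nondecreasing in $w$.

If $g$ is locally Lipschitz and $\int_0^1g=0$, integration by parts gives
\[
Eg(\Phi(w,\xi_0))=\int g\,dP_w=\sum_s\psi(w_s)\int g'\Lambda_s .
\]
Since $\int\Lambda_s=r^2$, we get \eqref{drift} with $M_{ls}=r^{-2}\int B_l'\Lambda_s$. Finally, by monotonicity,
\[
|\Psi(w,\eta_0)-\Psi(w',\eta_0)|\le\sum_l\big(\Psi_l(w\vee w',\eta_0)-\Psi_l(w\wedge w',\eta_0)\big).
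\]
Take expectations and use \eqref{drift}. The column sums of $M$ are at most $1/2$, so \eqref{contr} follows.
\end{proof}

Put
\[
W_j^{(0)}=0,\qquad W_j^{(n+1)}=\Psi(W_{j-1}^{(n)},\eta_j),\qquad X_j^{(n)}=Q\big(\Phi(W_{j-1}^{(n)},\xi_j)\big).
\]
Thus $W_j^{(n)}$ is the state at time $j$ of the chain started from $0$ at time $j-n$. By Lemma \ref{mono}, $X_j^{(n)}$ is a nondecreasing function of $\eta_{j-n},\dots,\eta_j$.

\begin{lemma}\label{stat}
The limits $W_j=\lim_nW_j^{(n)}$ and $X_j=\lim_nX_j^{(n)}$ exist almost surely, and $W_j$ has moments of all orders. For all $p,q\ge1$,
\begin{equation}\label{approx}
\|X_j-X_j^{(n)}\|_q\le C_{p,q}(n+1)^{-p}.
\end{equation}
The sequence $\{X_j\}$ belongs to $\A(F)$, and with $Z_j=\Sigma^{1/2}\zeta_j$,
\begin{equation}\label{tele}
\sum_{j=1}^nh^{(1)}(X_j)=\sum_{j=1}^nZ_j+V(W_0-W_n).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Moments.} Let $Y_n$ be the $l$th coordinate of $W_n^{(n)}$, so that $Y_0=0$. By \eqref{drift}, the conditional mean of $Y_{n+1}-Y_n$ given the past is always at most $1$. When $Y_n>3$, it is at most
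\[
-r^2(3\varepsilon/4-\varepsilon/2)=:-\gamma<0.
\]
Also $|Y_n-Y_{n-1}|\le C(1+|B(\xi_n)|+|\zeta_n|)$. So the martingale part $N$ of $Y$ has increments bounded in every $L^p$, and Burkholder's inequality gives $E|N_n-N_{n-i}|^p\le C_pi^{p/2}$ for $p>2$.

Let $x\ge1$, and suppose $Y_n>x+4$. If $n-i$ is the last time before $n$ at which $Y\le3$, then $Y_n\le4+N_n-N_{n-i}-\gamma(i-1)$. Hence
\[
P(Y_n>x+4)\le C_p\sum_{i\ge1}\frac{i^{p/2}}{(x+\gamma(i-1))^p}\le C_px^{1-p/2}.
\]
The same argument applies to $-Y_n$. Therefore $\sup_nE|W_0^{(n)}|^p<\infty$ for every $p$.

\emph{Convergence.} Let $\delta_n=E|W_0^{(n+1)}-W_0^{(n)}|$ and $R\ge1$. On $[-R,R]$ we have $\psi'\ge\varepsilon/(4R^2)$. By the moment bound, the event that $|W_0^{(n+1)}|$ or $|W_0^{(n)}|$ exceeds $R$ contributes at most $C_pR^{-p}$ to $\delta_n$. So \eqref{contr} gives, with $\alpha=r^2\varepsilon/8$,
\[
\delta_{n+1}\le\delta_n-\alpha R^{-2}(\delta_n-C_pR^{-p}).
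\]
Iterating, we get $\delta_n\le\delta_0e^{-\alpha n/R^2}+C_pR^{-p}$. The choice $R=n^{1/4}$ shows that $\delta_n$ decays faster than any power.

Thus $W_j^{(n)}$ converges almost surely, and $E|W_j-W_j^{(n)}|$ decays faster than any power. By Fatou's lemma $W_j$ has all moments. The limits are stationary, and by continuity
\[
W_j=\Psi(W_{j-1},\eta_j),\qquad X_j=Q(\Phi(W_{j-1},\xi_j)).
\]
Now \eqref{tele} follows from \eqref{cons}. Since $Q$ is Lipschitz on $I$, \eqref{lipw} gives
\[
|X_j-X_j^{(n)}|\le C\min\big(1,|W_{j-1}-W_{j-1}^{(n)}|\big),
\]
and this proves \eqref{approx}.

\emph{The marginal.} Stationarity and \eqref{drift} give $E\psi(W_0)=M\,E\psi(W_0)$. Since $|My|\le|y|/2$ for all $y$, we get $E\psi(W_0)=0$. Therefore
\[
P(\Phi(W_0,\xi_1)\le u)=EP_{W_0}(u)=u,
\]
so the distribution function of $X_1$ is exactly $F$.

\emph{Dependence.} The sequence $\{X_j\}$ is associated by Lemma \ref{epw}. For $j\ge1$, the variable $X_0$ is independent of $X_j^{(j-1)}$. So \eqref{approx} gives $\Cov(X_0,X_j)=O(j^{-p})$ for every $p$.
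\end{proof}

\begin{lemma}\label{rem}
For the sequence of Lemma \ref{stat}, $E|H_n^{(c)}|^2=O(n^{-c})$ for $2\le c\le k$.
\end{lemma}

\begin{proof}
Let $h$ be a coordinate of $h^{(c)}$. The second moment of its U-statistic is $\binom nc^{-2}$ times a sum of terms
\[
E\big[h(X_{i_1},\dots,X_{i_c})\,h(X_{i_{c+1}},\dots,X_{i_{2c}})\big],
\]
which are uniformly bounded. Put $g=\max_s\min_{t\ne s}|i_s-i_t|$. Suppose $g\ge1$, and let the maximum be attained at $i=i_s$.

Let $X_i^*$ be obtained from $X_i$ by replacing all $\eta_j$ with $j\le i-g$ by independent copies. It has law $F$, and $\|X_i^*-X_i\|_q\le2\|X_i-X_i^{(g-1)}\|_q$. In the term above, replace $X_i$ by $X_i^*$ and every other $X_{i_t}$ by $X_{i_t}^{(g-1)}$. By \eqref{lip}, \eqref{approx} and H\"older's inequality, the term changes by at most $C_pg^{-p}$. After the replacement it is zero, because $X_i^*$ is independent of the other variables and $h$ integrates to zero in each argument.

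It remains to count the terms with a given $g\ge0$. Join $s$ and $t$ when $|i_s-i_t|\le g$. This graph has no isolated vertex, so it has at most $c$ components. There are therefore at most $Cn^c(g+1)^{2c}$ such terms. Taking $p=2c+2$ and summing over $g$ proves the lemma.
\end{proof}

We can now say exactly when association is able to remove the linear term of a U-statistic.

\begin{theorem}\label{main}
Under (A1) and (A2), the following are equivalent.
\begin{itemize}
\item[(a)] Condition (N) holds.
\item[(b)] Some sequence in $\A(F)$ has $\Sigma_U=0$.
\item[(c)] For every positive semidefinite $\Sigma$ there is a sequence in $\A(F)$ with $\Sigma_U=\Sigma$, and there are i.i.d.\ $N(0,\Sigma)$ vectors $Z_j$ on the same probability space, such that
\begin{equation}\label{strong}
E\Big|U_n-\theta-\frac kn\sum_{j=1}^nZ_j\Big|^2=O(n^{-2}).
\end{equation}
\end{itemize}
In (c), $\sqrt n(U_n-\theta)\xrightarrow{\mathcal L}N(0,k^2\Sigma)$, and $E|U_n-\theta|^2=O(n^{-2})$ when $\Sigma=0$. Given $\varepsilon>0$, the sequence can be chosen so that the conditional law of $X_j$ given its past has a density between $1-\varepsilon$ and $1+\varepsilon$ with respect to $F$.
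\end{theorem}

\begin{proof}
Assume (a), and take the sequence of Lemma \ref{stat}. Relations \eqref{sig} and \eqref{tele} give $\Sigma_U=\Sigma$. Relations \eqref{hoef} and \eqref{tele}, with Lemma \ref{rem}, give \eqref{strong}. Given $(\eta_i)_{i<j}$, the variable $F(X_j)$ has distribution function $P_{W_{j-1}}$, which proves the last assertion.

Clearly (c) implies (b). If $a\ne0$ and $a^T\rho_1$ is nondecreasing on $J$, association gives $a^T\Sigma_Ua\ge\Var(a^T\rho_1(X_0))>0$. So (b) implies (a).
\end{proof}

\begin{corollary}\label{range}
Let $d=1$. The set of values of $\sigma_U^2$ over $\A(F)$ is $[\sigma_1^2,\infty)$ if $\rho_1$ is monotone on $J$, and $[0,\infty)$ otherwise.
\end{corollary}

\begin{proof}
Only the attainment of all of $[\sigma_1^2,\infty)$ in the monotone case is left. Take a stationary Gaussian autoregression of order one with parameter $\varrho\in[0,1)$, and transform it increasingly to have marginal $F$. By Lemma \ref{epw} and Mehler's formula, the result lies in $\A(F)$, and
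\[
\sigma_U^2=\sum_{s\ge1}c_s^2\,\frac{1+\varrho^s}{1-\varrho^s}.
\]
The Hermite coefficients $c_s$ do not depend on $\varrho$, and $\sum_s c_s^2=\sigma_1^2$. So $\sigma_U^2$ increases continuously from $\sigma_1^2$ to $\infty$.
\end{proof}

\subsection{Totally positive sequences}

We next show that MTP$_2$ rules out a vanishing limiting variance. In place of (A1) and (A2), we need only the following.
\begin{itemize}
\item[(B1)] $\{X_n\}$ is stationary and MTP$_2$, $F$ has a bounded density, and $\sum_{j\ge1}\Cov(X_0,X_j)<\infty$.
\item[(B2)] $g:\R\to\R$ satisfies $g\ll\tilde g$ with $E\tilde g(X_0)^2<\infty$, and the law of $g(X_0)$ is not purely atomic.
\end{itemize}
For $A\subset\{1,\dots,n\}$, write $A^c=\{1,\dots,n\}\setminus A$ and $S_A(g)=\sum_{j\in A}g(X_j)$. The first step is that the sum over a long block is not determined by the observations outside it.

\begin{lemma}\label{local}
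Under (B1) and (B2), there are an integer $R\ge1$ and $c_0>0$ such that
\[
E\Var(S_A(g)\mid X_{A^c})\ge c_0
\]
for every $n$ and every set $A\subset\{1,\dots,n\}$ of $2R+1$ consecutive integers.
\end{lemma}

\begin{proof}
Let $i$ be the centre of $A$. Let $p$ be the density of $X=(X_1,\dots,X_n)$, and let $X'$ be an independent copy of $X$. Put
\[
e_j=\operatorname{sgn}(X_j-X_j'),\quad\Delta_j=g(X_j\vee X_j')-g(X_j\wedge X_j'),\quad\mathcal M=\sigma(X\vee X',X\wedge X').
\]
For $s\in\{-1,1\}^n$, let $x^s_j$ be $X_j\vee X_j'$ if $s_j=1$ and $X_j\wedge X_j'$ otherwise. Given $\mathcal M$, the probability that $e=s$ is proportional to $p(x^s)p(x^{-s})$. Each factor satisfies the lattice condition in $s$, and the product is even in $s$. So, given $\mathcal M$, the signs are centred and, by Lemma \ref{kr}, associated.

Let $\mathcal G$ be generated by $\mathcal M$ and $(e_j)_{j\in A^c}$, and let $\phi=E(e_i\mid\mathcal G)$. Given $\mathcal M$, $\phi$ is a function of $(e_j)_{j\in A^c}$ with values in $[-1,1]$. Hence $\sum_{j\in A^c}e_j-\phi$ is a nondecreasing function of the signs. Conditional association and Lemma \ref{cg} give
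\begin{equation}\label{phi}
E\phi^2=E(e_i\phi)\le\sum_{j\in A^c}E(e_ie_j)\le C\sum_{j>R}\Cov(X_0,X_j).
\end{equation}
In the last step we also used Lemma \ref{newman} and the fact that $F$ is Lipschitz. The constant does not depend on $R$.

Next, define the $\mathcal M$-measurable variable
\[
\delta=\min\Big\{\Big|\Delta_i+\sum_{j\in A\setminus\{i\}}a_j\Delta_j\Big|:\ a_j\in\{-1,0,1\}\Big\}.
\]
Let $D$ be the event that $g(X_i)$ is not an atom of its own law. By (B2), $q=P(D)>0$. If $\delta=0$, then $g(X_i)$ lies in a finite set determined by the other $2n-1$ variables. The law of $(X,X')$ is absolutely continuous with respect to the product of its one-dimensional marginals. Hence $P(D,\ \delta=0)=0$, and $P(\delta>0)\ge q$.

Choose $R$ so that the right side of \eqref{phi} is at most $q/4$. Then choose $t>0$ with $P(\delta\ge t)\ge q/2$. By stationarity, $t$ depends neither on $n$ nor on the position of $A$.

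Let $T=\sum_{j\in A}(g(X_j)-g(X_j'))=\sum_{j\in A}e_j\Delta_j$. Two sign vectors that differ at $i$ give values of $T$ at distance at least $2\delta$. Comparing two conditionally independent copies of $e$, we obtain
\[
\Var(T\mid\mathcal G)\ge\delta^2\Var(e_i\mid\mathcal G)=\delta^2(1-\phi^2).
\]
Since $X_{A^c}$ and $X'_{A^c}$ are $\mathcal G$-measurable,
\begin{align*}
2E\Var(S_A(g)\mid X_{A^c})&=E\Var(T\mid X_{A^c},X'_{A^c})\ge E\Var(T\mid\mathcal G)\\
&\ge t^2\big(P(\delta\ge t)-E\phi^2\big)\ge t^2q/4.\qedhere
\end{align*}
\end{proof}

\begin{theorem}\label{mtp}
Under (B1) and (B2),
\[
\liminf_{n\to\infty}\frac1n\Var\Big(\sum_{j=1}^ng(X_j)\Big)>0.
\]
In particular, under (A1) and (A2), $\Sigma_U$ is positive definite for every MTP$_2$ sequence in $\A(F)$.
\end{theorem}

\begin{proof}
Take $N=\lfloor n/(2R+1)\rfloor$ disjoint blocks $A_1,\dots,A_N$ as in Lemma \ref{local}. Let $E_s$ and $\Cov_s$ denote expectation and covariance given $X_{A_s^c}$. For $h\in L^2(F)$, put $D_s(h)=S_{A_s}(h)-E_sS_{A_s}(h)$. This variable is orthogonal to all square integrable functions of $X_{A_s^c}$.

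If $h$ is nondecreasing and $s\ne t$, then
\[
E[D_s(h)D_t(h)]=-E\Cov_s\big(S_{A_s}(h),E_tS_{A_t}(h)\big)\le0.
\]
Indeed, by Lemma \ref{kr}, both arguments are nondecreasing in $X_{A_s}$, which is associated given $X_{A_s^c}$. It follows that
\[
\Big\|\sum_sD_s(h)\Big\|_2^2\le N(2R+1)^2\Var h(X_0).
\]
Now $g$ is the difference of the nondecreasing functions $(\tilde g\pm g)/2$, both in $L^2(F)$. So $\|\sum_sD_s(g)\|_2^2\le CN$. On the other hand, by Lemma \ref{local},
\[
\Cov\Big(\sum_{j=1}^ng(X_j),\sum_sD_s(g)\Big)=\sum_sED_s(g)^2\ge Nc_0 .
\]
The Cauchy--Schwarz inequality gives $\Var(\sum_{j=1}^ng(X_j))\ge Nc_0^2/C$, which is the first assertion.

For the second, take $g=a^T\rho_1$ with $a\ne0$. It is continuously differentiable and not constant on $J$, so it is strictly monotone on some subinterval. Hence (B2) holds with $\tilde g=\tilde\rho_1$.
\end{proof}

\begin{remark}
By Theorem \ref{mtp}, the hypothesis $\sigma_U^2>0$ can be deleted from the central limit theorem of Garg and Dewan (2018) whenever (B1) holds and $\rho_1(X_0)$ is not discrete. Our lower bound depends on the sequence. We do not know whether $\sigma_U^2\ge c\,\sigma_1^2$ holds under (B1) with an absolute constant $c>0$.
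\end{remark}

\section{Applications}\label{s4}

Measures of spread and shape have kernels that are \emph{translation invariant}: they are unchanged when the same constant is added to every argument. For such kernels (N) is automatic. Throughout, $F$ satisfies (A1), with mean $\mu$ and central moments $\mu_s$.

\begin{lemma}\label{inv}
Every translation invariant kernel satisfying (A2) satisfies (N).
\end{lemma}

\begin{proof}
By \eqref{lip}, $\rho$ is differentiable almost everywhere, and invariance gives $\sum_i\partial_i\rho=0$. By dominated convergence and symmetry,
\[
\int\rho_1'\,dF=\int\partial_1\rho\,dF^{\otimes k}=0.
\]
So if $a^T\rho_1$ is nondecreasing on $J$, it is constant there. By (A2) this forces $a=0$.
\end{proof}

For example, Theorem \ref{main}(c) holds for Gini's mean difference, where $\rho(x,y)=|x-y|$ and $\rho_1'=2F-1$.

\subsection{Estimators of the variance and the higher central moments}

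Fix $\ell\ge2$ and $k=\ell+1$. For $2\le s\le\ell$, let $\hat\mu_{sn}$ be the U-statistic whose kernel is the symmetrization of $\prod_{i=2}^{s+1}(x_1-x_i)$ in $x_1,\dots,x_k$. This is the usual symmetric unbiased estimator of $\mu_s$. In particular, $\hat\mu_{2n}$ is the sample variance.

\begin{theorem}\label{mom}
For every positive semidefinite matrix $\Gamma$ of order $\ell-1$, there is a sequence in $\A(F)$ such that
\[
\sqrt n\,(\hat\mu_{sn}-\mu_s)_{2\le s\le\ell}\xrightarrow{\mathcal L}N(0,\Gamma)\quad\text{as }n\to\infty.
\]
For $\Gamma=0$, it can be chosen so that $E(\hat\mu_{sn}-\mu_s)^2=O(n^{-2})$ for all $2\le s\le\ell$.
\end{theorem}

\begin{proof}
The kernels are translation invariant polynomials. The coordinates of $kh^{(1)}(x)$ are
\[
(x-\mu)^s-\mu_s-s\mu_{s-1}(x-\mu),\qquad 2\le s\le\ell.
\]
They have distinct positive degrees, so (A2) holds. Apply Lemma \ref{inv} and Theorem \ref{main} with $\Sigma=\Gamma/k^2$.
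\end{proof}

\begin{remark}
The sequence with $\Gamma=0$ satisfies the moment and covariance hypotheses under which Garg and Dewan (2018) treat $\hat\mu_{2n}$, $\hat\mu_{3n}$ and $\hat\mu_{4n}$. Positivity of the normalizing constants in those results is therefore a separate assumption, even when $F$ is normal or uniform. The sample mean of the same sequence has variance at least $\mu_2/n$.

No sequence in $\A(F)$ has $\hat\mu_{2n}-\mu_2=o_P(1/n)$. Indeed,
\[
n(\hat\mu_{2,n+1}-\mu_2)-(n-1)(\hat\mu_{2n}-\mu_2)=\frac n{n+1}(X_{n+1}-\bar X_n)^2-\mu_2,
\]
and the right side converges in law to $(X_0-\mu)^2-\mu_2$.
\end{remark}

\begin{remark}
Dependence of infinite range is necessary. Let $g(x)=(x-\mu)^2-\mu_2$, and suppose that $\sigma_U^2=0$ for the sample variance of an $m$-dependent sequence in $\A(F)$, where $m\ge1$. By Janson (2015), $g(X_j)=T_j-T_{j-1}$ for a stationary $(m-1)$-dependent sequence $\{T_j\}$. Then $T_0$ and $T_m$ are i.i.d.\ and $T_m-T_0\ge-m\mu_2$. So $T_0$ is bounded, and the sums $\sum_{j=1}^ng(X_j)$ are uniformly bounded. But $g\ge\delta$ on a half-line $L$ of positive probability, for some $\delta>0$. Association gives
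\[
P\Big(\sum_{j=1}^ng(X_j)\ge n\delta\Big)\ge P(X_0\in L)^n>0
\]
for every $n$, a contradiction. The effect therefore cannot occur for finite moving averages or moving minima.
\end{remark}

\begin{remark}
Assumption (A1) cannot simply be omitted. Let $F$ be uniform on $\{-1,0,1\}$, and suppose that $\sigma_U^2=0$ for the sample variance of a sequence in $\A(F)$. Then $\Var(\sum_{j=1}^nX_j^2)$ is bounded. By Leonov (1961), $X_j^2-2/3=T_j-T_{j-1}$, where the $T_j$ are the shifts of one function of the sequence. So $e^{2\pi iT_0}$ is an eigenfunction of the shift with eigenvalue different from $1$. This is impossible, since the sequence is mixing by Lemma \ref{newman}. The eigenfunction argument is a classical one; see Aizenman et al.\ (2001).
\end{remark}

\subsection{Estimators of skewness and kurtosis}

Let $\tau=\mu_3/\mu_2^{3/2}$ and $\kappa=\mu_4/\mu_2^2$, with estimators $\hat\tau_n=\hat\mu_{3n}/\hat\mu_{2n}^{3/2}$ and $\hat\kappa_n=\hat\mu_{4n}/\hat\mu_{2n}^2$.

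\begin{theorem}\label{skew}
Every centred normal law on $\R^3$ is the limiting distribution of
\[
\sqrt n\,(\hat\mu_{2n}-\mu_2,\ \hat\tau_n-\tau,\ \hat\kappa_n-\kappa)
\]
for some sequence in $\A(F)$. There is a sequence in $\A(F)$ for which all three estimators have error $O_P(1/n)$.
\end{theorem}

\begin{proof}
The map $(\mu_2,\mu_3,\mu_4)\mapsto(\mu_2,\tau,\kappa)$ is smooth for $\mu_2>0$, with an invertible Jacobian matrix. Apply Theorem \ref{mom} with $\ell=4$, and then the delta method.
\end{proof}

\begin{remark}
Let $F$ be normal. For a Gaussian sequence with absolutely summable autocorrelations $\varrho_j$, the limiting variances of $\hat\tau_n$ and $\hat\kappa_n$ are $6\sum_{j\in\Z}\varrho_j^3$ and $24\sum_{j\in\Z}\varrho_j^4$ (Gasser, 1975). Under association these are at least the values $6$ and $24$ for independent data. Theorem \ref{skew} shows that no such bound holds when only the marginal is normal. The statistic $n\{\hat\tau_n^2/6+(\hat\kappa_n-3)^2/24\}$ of Jarque and Bera (1987) can then converge in law to $aN_1^2+bN_2^2$ for any $a,b\ge0$, where $N_1$ and $N_2$ are independent standard normal variables. It can also be $O_P(1/n)$.
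\end{remark}

\section*{References}
{\footnotesize
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}\setlength{\parsep}{1pt}}
\item Aizenman M., Goldstein S. and Lebowitz J.L. (2001). Bounded fluctuations and translation symmetry breaking in one-dimensional particle systems. \emph{J. Statist. Phys.}, 103:601--618.
\item van den Berg J. and Gandolfi A. (2013). BK-type inequalities and generalized random-cluster representations. \emph{Probab. Theory Related Fields}, 157:157--181.
\item Beutner E. and Z\"ahle H. (2012). Deriving the asymptotic distribution of U- and V-statistics of dependent data using weighted empirical processes. \emph{Bernoulli}, 18:803--822.
\item Cap\'era\`a P. and Genest C. (1993). Spearman's $\rho$ is larger than Kendall's $\tau$ for positively dependent random variables. \emph{J. Nonparametr. Statist.}, 2:183--194.
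\item Dereudre D. and Flimmel D. (2024). Non-hyperuniformity of Gibbs point processes with short-range interactions. \emph{J. Appl. Probab.}, 61:1380--1406.
\item Dewan I. and Prakasa Rao B.L.S. (2001). Asymptotic normality for U-statistics of associated random variables. \emph{J. Statist. Plann. Inference}, 97:201--225.
\item Dewan I. and Prakasa Rao B.L.S. (2002). Central limit theorem for U-statistics of associated random variables. \emph{Statist. Probab. Lett.}, 57:9--15. Corrigendum (2015), 106:147--148.
\item Dwivedi R., Feldheim O.N., Gurel-Gurevich O. and Ramdas A. (2019). The power of online thinning in reducing discrepancy. \emph{Probab. Theory Related Fields}, 174:103--131.
\item Esary J.D., Proschan F. and Walkup D.W. (1967). Association of random variables, with applications. \emph{Ann. Math. Statist.}, 38:1466--1474.
\item Fortuin C.M., Kasteleyn P.W. and Ginibre J. (1971). Correlation inequalities on some partially ordered sets. \emph{Comm. Math. Phys.}, 22:89--103.
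\item Garg M. and Dewan I. (2015). On asymptotic behavior of U-statistics for associated random variables. \emph{Statist. Probab. Lett.}, 105:209--220.
\item Garg M. and Dewan I. (2018). On limiting distribution of U-statistics based on associated random variables. \emph{Statist. Probab. Lett.}, 132:7--16. arXiv:1411.3083.
\item Gasser T. (1975). Goodness-of-fit tests for correlated data. \emph{Biometrika}, 62:563--570.
\item Janson S. (2015). On degenerate sums of $m$-dependent variables. \emph{J. Appl. Probab.}, 52:1146--1155.
\item Jarque C.M. and Bera A.K. (1987). A test for normality of observations and regression residuals. \emph{Internat. Statist. Rev.}, 55:163--172.
\item Kac M. (1946). On the distribution of values of sums of the type $\sum f(2^kt)$. \emph{Ann. of Math.}, 47:33--49.
\item Karlin S. and Rinott Y. (1980). Classes of orderings of measures and related correlation inequalities. I. Multivariate totally positive distributions. \emph{J. Multivariate Anal.}, 10:467--498.
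\item Lee A.J. (1990). \emph{U-Statistics: Theory and Practice}. Marcel Dekker, New York.
\item Leonov V.P. (1961). On the dispersion of time-dependent means of a stationary stochastic process. \emph{Theory Probab. Appl.}, 6:87--93.
\item Loynes R.M. (1962). The stability of a queue with non-independent inter-arrival and service times. \emph{Proc. Cambridge Philos. Soc.}, 58:497--520.
\item Newman C.M. (1984). Asymptotic independence and limit theorems for positively and negatively dependent random variables. In \emph{Inequalities in Statistics and Probability}, IMS Lecture Notes Monogr. Ser., 5:127--140.
\item Sheffield S. (2005). Random surfaces. \emph{Ast\'erisque}, 304.
\item Yoshihara K. (1976). Limiting behavior of U-statistics for stationary, absolutely regular processes. \emph{Z. Wahrsch. Verw. Gebiete}, 35:237--252.
\end{list}}

\end{document}
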